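\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}

\title{Learning Control Lyapunov Functions from Unreliable Demonstrations:\\ The Worst-Case Error Threshold Is $1/(m+1)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how often a demonstrator may err if a control Lyapunov function is to be learned efficiently from counterexamples and demonstrations. The plant is affine in $m$ inputs that range over a polytope, the function is sought in a linear template containing a ball of solutions, and the verifier is exact. Each demonstration is wrong with probability at most $\eta$, given the past. For $\eta<1/(m+1)$, the known bound on verifier calls for a perfect demonstrator still holds. At $\eta=1/(m+1)$, every learner with black-box access to the plant needs exponentially many queries in the worst case. A learner that is given the equations of a polynomial plant cannot then run in polynomial time unless $\mathrm{NP}=\mathrm{RP}$.

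The lower bounds come from a dichotomy for advice that confines the Lie derivative at a state to a connected open cone. Either every piece of advice determines a correct demonstration, or exponentially many queries are needed. For star-shaped cones, the second case is also computationally hard. It is then NP-hard to distinguish plants with a quadratic control Lyapunov function that obeys the advice from plants that cannot be stabilized at all.
\end{abstract}

\section{Introduction}

We study what a learner must be told in order to find a control Lyapunov function (CLF) efficiently. A CLF certifies that a nonlinear plant can be stabilized and yields a feedback law~\cite{artstein,sontag}. The CLFs in a linear template form a nonconvex set, because different functions decrease under different inputs. Ravanbakhsh and Sankaranarayanan~\cite{RS} remove this nonconvexity with a \textsc{Demonstrator}. A \textsc{Learner} proposes a candidate, a \textsc{Verifier} returns a state at which it fails, and the demonstrator names the input to use there. This gives a cutting plane. With $r$ coefficients in $(-\Delta,\Delta)$ and a ball of solutions of radius $\delta$ compatible with the demonstrator, the loop stops after $O(r\log(\Delta/\delta))$ iterations.

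However, one wrong demonstration can cut off every solution. Erroneous demonstrators, and demonstrators that mix strategies, are left open in~\cite{RS}. That paper also observes in experiments that its method is much faster than learning from counterexamples alone, but gives no lower bound.

In this article, we settle these questions in the worst case, for control affine plants with $m$ inputs in a polytope and an exact verifier.
\begin{enumerate}
\item \emph{The error threshold is $1/(m+1)$} (Theorem~\ref{thm:threshold}). Suppose each call errs with probability at most $\eta$, given the past. Below the threshold, the bound on verifier calls is unchanged. At the threshold, black-box learners need $e^{\Omega(r)}$ queries for fixed $m$. Learners that read the plant equations need superpolynomial time unless $\mathrm{NP}=\mathrm{RP}$.
\item \emph{Demonstrations cannot be replaced by weaker local advice} (Theorem~\ref{thm:dichotomy}). Consider advice that confines the Lie derivative at the queried state to a connected open cone. It permits learning with polynomially many queries exactly when each piece of advice determines a correct input.
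\item \emph{A richer template does not remove the difficulty} (Theorem~\ref{thm:hard}). Let the advice be star-shaped and determine no input; this includes giving no advice. It is then NP-hard to distinguish polynomial plants with a quadratic CLF that obeys the advice from plants that cannot be stabilized.
\item Unless $\mathrm{NP}=\mathrm{RP}$, polynomial-time learning is impossible from a demonstrator that mixes two correct strategies, or that is only known to stabilize the plant (Theorem~\ref{thm:other}).
\end{enumerate}
The upper bound combines the method of~\cite{RS} with the classical centerpoint theorem. The main work lies in the lower bounds.

\subsection{Illustrative Example: Three Competing Coordinates}

Let $u$ range over the triangle $u_1+u_2+u_3=1$, $u_j\ge0$, so that $m=2$. Consider
\[
\dot y_j=(u_j-\tfrac16)\,y_j,\qquad j=1,2,3,
\]
as part of a larger plant. Suppose the CLF gives a large weight to one of the terms $y_j^2$, and the learner must find out which. Each term decreases at two of the three corners. No input decreases all three, since $y_1y_2y_3$ grows at rate $\frac12$. A demonstrator that picks a corner uniformly at random is therefore right with probability $\frac23$ and reveals nothing. If a demonstrator uses the corners and errs with probability below $\frac13$, its most likely corner must be right.

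Section~\ref{sec:poly} builds a plant that poses many such questions in turn, and that cannot be stabilized unless the answers fit together.

\section{Background}

\subsection{Problem Statement}

Fix $m\ge1$ and a rational polytope $U\subset\reals^m$ with nonempty interior. A plant is a smooth system
\[
\dot x=f(x,u)=f_0(x)+\sum_{l=1}^m f_l(x)u_l,\qquad x\in\reals^n,\ u\in U.
\]
A template is a family $V_c=\sum_{i=1}^r c_ig_i$, where the $g_i$ are polynomials vanishing at $0$. The Lie derivative of $V$ at $x$ is the affine function
\[
\dot V(x):\ u\mapsto\dot V(x,u)=\nabla V(x)\cdot f(x,u).
\]
Affine functions on $U$ carry the norm $\|w\|=\max_U|w|$.

A \emph{counterexample} to $V$ is a state $x\ne0$ at which $V(x)\le0$ or $\dot V(x)\ge0$ on all of $U$. We call $V$ a \emph{CLF} if it has no counterexample. As in~\cite{RS}, radial unboundedness is left to the choice of template. It is automatic for the quadratic templates in our lower bounds. The verifier, given $c$, accepts if $V_c$ is a CLF and otherwise returns some counterexample.

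\begin{problem}
We are given a plant, a template and numbers $\Delta>\delta>0$. We are promised an unknown ball $\B\subset(-\Delta,\Delta)^r$ of radius $\delta$, the \emph{target ball}, such that $V_c$ is a CLF for all $c\in\B$. The task is to submit, with probability at least $2/3$, a candidate that the verifier accepts. The candidate need not lie in $\B$.
\end{problem}

We consider two kinds of learner. A \emph{black-box learner} may evaluate $f(x,\cdot)$ at any state and has unlimited computing power. Its \emph{queries} are its evaluations and its verifier calls. A \emph{polynomial-time learner} is given a polynomial plant with rational coefficients, with degrees written in unary. As long as the answers it receives are rational, its candidates are rational, and its running time is polynomial in the length of its input and of the longest answer so far. The verifier's own work is not charged.

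\subsection{Known Results}

We use Helly's theorem: if every $m+1$ members of a family of compact convex sets in $\reals^m$ intersect, then all of them do. We also use three algorithmic results.

\paragraph{Inscribed Ellipsoids:} Intersect a polytope with a half-space whose interior omits the center of its maximum volume inscribed ellipsoid. Then the maximum volume of an inscribed ellipsoid falls to at most $8/9$ of its former value~\cite{tarasov}.

\paragraph{Ellipsoid Method:} Suppose that every query point is either accepted or separated from $\B$ by a rational half-space. Then the ellipsoid method reaches an accepted point in time polynomial in $r$ and in the lengths of $\Delta$, $\delta$ and the half-spaces~\cite{GLS}.

\paragraph{Label Cover:} For every $\epsilon>0$ there is an alphabet $\Sigma$ for which the following problem is NP-hard~\cite{ALMSS,raz}. The input is a bipartite graph with a nonempty relation $\Pi_e\subseteq\Sigma^2$ on each edge $e$. One must distinguish the case in which some labeling of the vertices satisfies every edge from the case in which none satisfies more than an $\epsilon$ fraction.

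\section{Formal Learning Framework}

An input $u$ is \emph{correct} at $x\neq0$ if $\dot V_c(x,u)<0$ for every $c\in\B$. The correct inputs at a state form a convex set.

\begin{definition}[Unreliable Demonstrator]
A demonstrator has \emph{error rate at most $\eta$} if each call at a state $x\ne0$ returns an input in $U$ that is correct with probability at least $1-\eta$, conditionally on the past. Its wrong answers are arbitrary.
\end{definition}

The case $\eta=0$ is the robust compatibility assumed in~\cite{RS}. A demonstration $v$ tells the learner that $\dot V_c(x)$ lies in the cone $\{w:w(v)<0\}$. We now allow other cones. Let $G$ be the set of affine functions that are negative somewhere on $U$.

\begin{definition}[Hints]
A \emph{hint} is a nonempty open set $A\subseteq G$ that is closed under multiplication by positive numbers. It is
\begin{enumerate}
\item \emph{decisive} if some $u_A\in U$ has $w(u_A)<0$ for all $w\in A$, and \emph{indecisive} otherwise;
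\item \emph{star-shaped} if there is an affine function $\omega$, positive on $U$, such that $aw-a'\omega\in A$ for all $w\in A$ and all $a,a'\ge0$ not both zero.
\end{enumerate}
A \emph{vocabulary} is a finite set of hints. An \emph{advisor}, called at $x\ne0$, names a hint from its vocabulary that contains $\dot V_c(x)$ for all $c\in\B$.
\end{definition}

A star-shaped hint stays true when extra decay is added, and it is connected. The following hints are star-shaped with $\omega=1$.
\begin{itemize}
\item \emph{A demonstration:} $\{w:w(v)<0\}$. This is decisive.
\item \emph{A set containing a good input:} $\{w:\min_S w<0\}$, for a compact $S\subseteq U$ with at least two points. This is indecisive: for each $u$ there are $v\in S$ and $w$ with $w(v)<0<w(u)$. The choice $S=U$ gives $G$, which is no advice.
\item \emph{All but one:} for affinely independent rational points $v_0,\dots,v_m\in U$,
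\[
A^*=\{w:\ w(v_j)<0\text{ for at least $m$ indices }j\}.
\]
If $\beta_0,\dots,\beta_m$ are the barycentric coordinates, the functions $\beta_j-\frac1{2(m+1)}$ lie in $A^*$ and sum to $\frac12$. So $A^*$ is indecisive.
\end{itemize}
A comparison $\{w\in G:w(v)<w(v')\}$ is also star-shaped, using any positive $\omega$ with $\omega(v)>\omega(v')$.

Every indecisive hint contains a conflict like the one in the illustrative example.

\begin{lemma}\label{lem:conflict}
If $A$ is an indecisive hint, there are $2\le k\le m+1$, functions $w_1,\dots,w_k\in A$, weights $\alpha_j>0$ with sum $1$, and $\kappa>0$ such that
\begin{equation}\label{eq:conflict}
\sum_{j=1}^k\alpha_jw_j(u)\ge\kappa\qquad\text{for all }u\in U.
\end{equation}
\end{lemma}
\begin{proof}
For each $u\in U$, some $w\in A$ has $w(u)\ge0$. Since $A$ is open, we may add a small constant and assume $w(u)>0$. So the compact convex sets $\{u\in U:w(u)\le0\}$, $w\in A$, have no common point. By Helly's theorem, there are at most $m+1$ functions $w_j\in A$ with $\max_jw_j>0$ on $U$. The minimax theorem gives a convex combination of them that is positive on $U$. Discard the zero weights. At least two functions remain, because each is negative somewhere.
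\end{proof}

\section{Learner}

The learner turns the answers at a counterexample into one correct input and then cuts as in~\cite{RS}. Put
\[
J=1+\left\lfloor\frac{r\ln(\Delta/\delta)}{\ln(9/8)}\right\rfloor .
\]

\begin{theorem}\label{thm:upper}
A CLF can be found with at most $J$ verifier calls and $J$ plant evaluations in each of the following cases.
\begin{enumerate}
\item There is an advisor whose hints are all decisive.
\item There is a demonstrator with error rate at most $(1-\epsilon)/(m+1)$, where $0<\epsilon\le1$. Here the learner succeeds with probability at least $1-p$, using $S=\lceil2(m+1)\epsilon^{-2}\ln(J/p)\rceil$ demonstrations per iteration.
\end{enumerate}
A polynomial-time learner exists in the first case if the inputs $u_A$ are rational, and in the second case if $m$ and $\epsilon$ are fixed.
\end{theorem}
\begin{proof}
Start with the box $[-\Delta,\Delta]^r$ and submit the center $\hat c$ of its maximum volume inscribed ellipsoid. Suppose the verifier returns $x$. If $V_{\hat c}(x)\le0$, add the constraint $V_c(x)>0$. Otherwise, obtain a correct input $u$ at $x$ and add $\dot V_c(x,u)<0$. The constraint is linear in $c$, holds on $\B$ and fails at $\hat c$. Repeat with the closure of the remaining set. After $t$ rejections, that set still contains $\B$, so $\delta^r\le(8/9)^t\Delta^r$. Hence $t<J$.

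It remains to obtain a correct input. In the first case, use $u_A$ for the hint $A$ that the advisor names.

In the second case, call the demonstrator $S$ times at $x$. Call a subfamily of the answers \emph{large} if it omits fewer than $S/(m+1)$ of them. Any $m+1$ large subfamilies share an answer. By Helly's theorem, some point $u\in U$ lies in the convex hull of every large subfamily. This is a centerpoint~\cite{rado}. If the correct answers form a large subfamily, then $u$ is correct by convexity. The number of wrong answers is stochastically dominated by a binomial variable with mean $(1-\epsilon)S/(m+1)$. By the Chernoff bound, it reaches $S/(m+1)$ with probability at most
\[
\exp\left(-\frac{\epsilon^2S}{2(m+1)}\right)\le\frac pJ .
\]
A union bound over the iterations proves the claim.

For polynomial time, use the ellipsoid method, with its iteration bound in place of $J$. For fixed $m$, a centerpoint is found by a linear program. Its constraints are the $O(S^m)$ half-spaces, within the affine hull of the answers, that contain a large subfamily and whose boundaries are spanned by answers; see~\cite{clarkson}.
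\end{proof}

\section{Black-Box Plants}\label{sec:black}

Both lower bounds use the following terms. There are $Q$ \emph{questions}, and question $q$ has $k$ \emph{items} $i=(q,j)$, $1\le j\le k$. Write $N=kQ$. A set of items is \emph{full} if it contains at least one item of every question.

\begin{theorem}\label{thm:black}
Let $A$ be a connected indecisive hint, and let $k$ be as in Lemma~\ref{lem:conflict}. For every $Q\ge1$ there is a family of smooth plants with $n=r=kQ$, template $V_c=\sum_ic_ix_i^2$ and $\Delta/\delta=O(r^2)$, with the following properties.
\begin{enumerate}
\item Each plant has a target ball on which $\dot V_c(x)\in A$ for all $x\ne0$.
\item A black-box learner that succeeds on each plant with probability $2/3$ makes at least $\frac23e^{r/(m+1)^2}$ queries in the worst case.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose smooth paths $\gamma_j:[0,1]\to A$ from $w_1$ to $w_j$. Scale the paths, the $w_j$ and $\kappa$ by a common factor so that $\|\gamma_j\|\le1$ throughout. Then $\kappa\le1$. Choose $\theta\in(0,\frac12]$ so that every function within distance $\theta$ of a path lies in $A$. Put
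\[
\tau=\frac{\theta}{2N^2},\qquad \lambda=\frac{\theta\tau}{4}\min_j\alpha_j .
\]
A geometric grid gives a finite set $\Gamma\subset\prod_j[\tau\alpha_j/2,\alpha_j]$ such that, for every $a\in[\tau,1]^k$, some $t\in\Gamma$ satisfies
\begin{equation}\label{eq:grid}
(1-\kappa/2)\,\tau\alpha_j\le a_jt_j\le\tau\alpha_j\qquad(1\le j\le k).
\end{equation}

\emph{The plants.} Place disjoint closed balls in $(1,2)^N$, one for each pair $(q,t)$ with $t\in\Gamma$ and one for each full set $X$. On each ball take smooth functions $\chi_1,\chi_2$ with values in $[0,1]$, supported in its interior. Require $\chi_2=1$ at the center and $\chi_1=1$ on the support of $\chi_2$.

Outside the balls, let $\dot x_i=x_iw_1(u)/2$. Inside a ball, let
\[
\dot x_i=\frac{(1-\chi_1)\,x_i^2\,w_1(u)+\chi_1\,h_i(u)}{2x_i},
\]
with the following affine functions $h_i$.
\begin{itemize}
\item On the ball $(q,t)$, put $h_{(q,j)}=t_j\gamma_j(\chi_2(x))$, and $h_i=0$ for items of other questions.
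\item On the ball $X$, put $h_i=w_1+\frac{\theta}{2N}$ for $i\in X$, and $h_i=\frac\theta{2N}$ for $i\notin X$.
\end{itemize}
Call this plant $f^\circ$. Inside a ball,
\[
\dot V_c(x)=(1-\chi_1)V_c(x)\,w_1+\chi_1\sum_ic_ih_i .
\]
Let $T$ contain exactly one item of each question. The plant $f^T$ is obtained from $f^\circ$ by setting $\chi_1=0$ on every ball $X$ with $X\cap T=\emptyset$. The family consists of the plants $f^T$.

\emph{The target ball.} Let $c_i\in[1,2]$ for $i\in T$ and $c_i\in[\lambda,2\lambda]$ otherwise. This box contains a ball of radius $\delta=\lambda/2$, and we take $\Delta=3$. We claim that for $f^T$ and $x\neq0$, the function $\dot V_c(x)$ is a positive multiple of a function within $\theta$ of a point on one of the paths. That point does not depend on $c$.

On a ball $(q,t)$, where $\chi_2>0$, we have $\dot V_c(x)=\sum_jc_{(q,j)}t_j\gamma_j(\chi_2)$. The item in $T$ has coefficient at least $\frac\tau2\min_j\alpha_j$. The other coefficients sum to at most $2\lambda$, which is $\theta$ times this bound. On a ball $X$ that meets $T$, the function $\dot V_c(x)$ is $aw_1$ plus a constant in $[0,\theta]$, with $a\ge1$. Everywhere else it is a positive multiple of $w_1$. This proves the claim and the first property.

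\emph{Counterexamples.} For $f^\circ$, every $c$ has a counterexample $x(c)$. If some $c_i\le0$, take the $i$th unit vector. Otherwise scale $c$ so that $\max_ic_i=1$, and let $X=\{i:c_i<\tau\}$. If $X$ is full, take the center of the ball $X$. There,
\[
\dot V_c\ge-N\tau+\frac{\theta}{2N}=0\quad\text{on }U.
\]
If $X$ is not full, some question $q$ has all its coefficients in $[\tau,1]$. Choose $t$ by~\eqref{eq:grid} and take the center of the ball $(q,t)$. There, \eqref{eq:conflict} gives $\dot V_c=\sum_jc_{(q,j)}t_jw_j\ge\tau\kappa/2$.

\emph{Counting queries.} Fix the learner's random choices. Run it for $J'$ queries on $f^\circ$, with the verifier returning $x(c)$. Each query involves one state, and hence at most one ball. Now draw $T$ uniformly. It misses a given full set with probability at most $(1-1/k)^Q\le e^{-r/k^2}$.

So, with probability at least $1-J'e^{-r/k^2}$, the plants $f^T$ and $f^\circ$ agree at all the states involved. Let the verifier for $f^T$ return $x(c)$ whenever that state is a counterexample. The run on $f^T$ is then the same run, and no candidate is accepted. Averaging over the random choices gives $J'e^{-r/k^2}\ge\frac23$.
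\end{proof}

\section{Polynomial Plants}\label{sec:poly}

The preceding plants hide their solution in the black box, and they are easy to describe once $T$ is known. We now construct explicit polynomial plants whose equations are written down without knowing a solution.

Fix a star-shaped indecisive hint $A$ and the data of Lemma~\ref{lem:conflict}. Rescale so that $\|w_j\|<1$ and $\omega>1$ on $U$. The segments from each $w_j$ to $-\omega$ are compact subsets of the open set $A$. We may therefore perturb $w_j$, $\alpha_j$ and $\omega$, and decrease $\kappa$, so that all of them are rational and these properties persist. Choose a rational $\theta\in(0,\frac12]$ such that the closed $\theta$-neighborhoods of the segments lie in $A$. Dividing by $a+B$ shows that
\begin{equation}\label{eq:star}
aw_j-B\omega+e\in A\qquad\text{whenever }a\ge0,\ B>0,\ \|e\|\le\theta B .
\end{equation}
Put $b=\max_U\omega$.

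\subsection{Clause Systems}

A \emph{clause system} consists of $Q$ questions with $k$ items each and $E\ge1$ distinct nonempty sets of items, called clauses, each of size at most $d$. It is \emph{solvable} if some set $T$, with at most one item of each question, meets every clause. It is \emph{blocked} if every full set contains a clause.

\begin{lemma}\label{lem:clauses}
For each $k\ge2$ there is a $d$ for which it is NP-hard to distinguish solvable from blocked clause systems. This holds even if every clause involves at least two questions.
\end{lemma}
\begin{proof}
Take Label Cover with $\epsilon=1/k^2$ and no isolated vertices. Add unused labels so that $|\Sigma|\ge k$. Make a question $(v,\Lambda)$ for each vertex $v$ and each $k$-element set $\Lambda\subseteq\Sigma$. Its items are $(v,\Lambda,a)$ for $a\in\Lambda$, and $a$ is the item's label.

For an edge $e=vv'$, consider sets $C$ of items at $v$ and $v'$ with at least one item at each. Declare $C$ a clause if, for every $(a,a')\in\Pi_e$, it contains an item at $v$ labeled $a$ or an item at $v'$ labeled $a'$. The size of a clause and the number of clauses per edge are bounded in terms of $k$.

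If a labeling $\ell$ satisfies every edge, the set of all items $(v,\Lambda,\ell(v))$ shows that the system is solvable.

Conversely, suppose a full set $X$ contains no clause. Let $\mathcal L(v)$ be the set of labels that occur on no item of $X$ at $v$. Since $X$ is full, $|\mathcal L(v)|\le k-1$. For each edge $e=vv'$, the items of $X$ at $v$ and $v'$ do not form a clause. So $\Pi_e$ meets $\mathcal L(v)\times\mathcal L(v')$. Drawing each label uniformly from its list satisfies an expected fraction at least $(k-1)^{-2}>\epsilon$ of the edges. Hence negative instances of Label Cover give blocked systems.
\end{proof}

\subsection{The Plant}

Given a clause system, put
\[
L=L_0(N+E)^5,\quad M=L^2,\quad R=L^3,\quad K=M^{2d+2},\quad \mu=\frac1{4KN},\quad\lambda=\frac{\theta^2\mu}{NR}.
\]
Here $L_0$ is a sufficiently large integer that depends only on $d$ and the fixed data above.

The state is $x=(y,z,s)\in\reals^N\times\reals^N\times\mathbb C^M$, where we identify $\mathbb C^M$ with $\reals^{2M}$ and write $\iota=\sqrt{-1}$. The vector $s$ is a clock that activates the questions in turn. The coordinates $y_i$ of the active question compete, and $z_i$ records whether $y_i$ has recently been large. The clock runs down unless all the records in some clause are large.

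For $|\zeta|=1$, let $\sigma(\zeta)=(\zeta,\zeta^2,\dots,\zeta^M)/L$, a unit vector. Let $\zeta_q=(q+\iota)/(q-\iota)$. Define the nonnegative polynomials
\begin{align*}
P_q(s)&=R\,|\langle s,\sigma(\zeta_q)\rangle|^4, & H(s)&=\sum_{q<q'}P_q(s)P_{q'}(s),\\
F(z)&=\frac1E\sum_{\text{clauses }C}\ \prod_{i\in C}z_i^2, & D(z,s)&=1+\frac1N\sum_iz_i^{2d}+\frac{4H(s)}{\theta^2}.
\end{align*}
For $i=(q,j)$ and $1\le l\le M$, the dynamics are
\begin{equation}\label{eq:plant}
\begin{aligned}
\dot y_i&=P_q\,w_j(u)\,y_i+\omega(u)\left[\mu|s|^2-P_q\,y_i^3-Dy_i\right],\\
\dot z_i&=\omega(u)\left[y_i-Dz_i\right],\\
\dot s_l&=\iota\,l\,s_l+\omega(u)\left[KF\,(1-|s|^2)-1-|s|^2\right]s_l .
\end{aligned}
\end{equation}
This plant is affine in $u$, vanishes at $x=0$, and has degree at most $\max(2d+3,9)$ in $x$. Its coefficients are rational and can be computed in polynomial time.

The template, with $r=N+1$, is
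\[
V_c=W+c_0|s|^2,\qquad W=\sum_ic_i(y_i^2+z_i^2).
\]
The rotation $\iota ls_l$ preserves $|s|^2$. Therefore
\begin{equation}\label{eq:lie}
\tfrac12\dot V_c(x)=\sum_{i=(q,j)}c_iP_qy_i^2\,w_j-B\omega,
\end{equation}
where
\begin{multline}\label{eq:B}
B=\sum_ic_iP_qy_i^4+DW+c_0(|s|^2+|s|^4)\\
-\sum_ic_iy_iz_i-\mu|s|^2\sum_ic_iy_i-c_0KF\,(1-|s|^2)|s|^2 .
\end{multline}

\begin{lemma}\label{lem:clock}
We always have $P_q(s)\le R|s|^4$. If $s=\sqrt\rho\,\sigma(\zeta)$ with $0\le\rho\le1$, then
\begin{enumerate}
\item $D\le3$ for all $z\in[0,1]^N$;
\item $P_q(s)\ge R\rho^2/16$ whenever $|\arg(\zeta/\zeta_q)|\le1/M$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first bound is the Cauchy--Schwarz inequality. For $s$ as stated,
\[
P_q(s)=R\rho^2\,\Big|\frac1M\sum_{l=1}^M(\zeta/\zeta_q)^l\Big|^4 .
\]
In (2), every term of the sum has real part at least $\cos1>\frac12$. For (1), note that $|\zeta_q-\zeta_{q'}|\ge2/(Q^2+1)\ge Q^{-2}$ for $q\neq q'$. So $|\zeta-\zeta_q|\ge1/(2Q^2)$ for all but at most one $q$. The geometric sum has modulus at most $2/|\zeta-\zeta_q|$, which gives $P_q\le256\,Q^8L^{-5}$ for these $q$. Hence $H\le128\,Q^{10}L^{-2}\le\theta^2/4$.
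\end{proof}

\subsection{Solvable Systems}

The \emph{leading question} at $x$ is the least $q$ that maximizes $P_q(s)$. For a set $T$ of items, let $\mathcal C_T$ be the box
\[
c_i\in[1,2]\ \ (i\in T),\qquad c_i\in[\lambda,2\lambda]\ \ (i\notin T),\qquad c_0\in[\mu,2\mu].
\]
It contains a ball of radius $\delta=\lambda/2$, and we take $\Delta=3$. Since $E\le(N+1)^d$, the ratio $\Delta/\delta$ is polynomial in $r$.

\begin{lemma}\label{lem:yes}
Let $T$ meet every clause, let $c\in\mathcal C_T$, and let $x\ne0$ have leading question $q^*$. If $T$ has at most one item of $q^*$, then $\dot V_c(x)\in A$. Moreover,
\[
\dot V_c(x,u)\le-V_c(x)/4
\]
holds for every $u$ with $w_j(u)\le0$ if that item is $(q^*,j)$, and for every $u\in U$ if there is no such item.
\end{lemma}
\begin{proof}
We first bound the three subtracted terms in~\eqref{eq:B}. Since $\sum_ic_i\le2N$,
\[
\sum_ic_iy_iz_i\le\frac W2,\qquad
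\mu|s|^2\sum_ic_iy_i\le\mu|s|^2\sqrt{2NW}\le\frac W8+4N\mu^2|s|^4\le\frac W8+\frac\mu2|s|^4 .
\]
Each clause contains an item $t\in T$, and $z_t^2\le W$. The product of its remaining factors is at most $1+\sum_iz_i^{2d}\le ND$. So $F\le NDW$. Together with $(1-|s|^2)|s|^2\le\frac14$, this gives
\[
c_0KF\,(1-|s|^2)|s|^2\le\frac{\mu KN}{2}DW=\frac{DW}8 .
\]
As $D\ge1$, we conclude that
\begin{equation}\label{eq:Blower}
B\ \ge\ \sum_ic_iP_qy_i^4+\frac{DW}4+c_0|s|^2+\frac\mu2|s|^4\ \ge\ \frac{V_c(x)}4>0 .
\end{equation}

Write the sum in~\eqref{eq:lie} as $aw_j+e$, where $aw_j$ is the term of the item of $T$ in $q^*$. Put $a=0$ if there is none. The other items of $T$ lie in questions $q\ne q^*$. For these, $P_q\le\sqrt H\le\theta D/4$, so they contribute at most $\theta DW/4$ to $\|e\|$. For the items outside $T$, use $y_i^2\le\theta y_i^4+1/(4\theta)$. They contribute at most
\[
\theta\sum_ic_iP_qy_i^4+\frac{2\lambda NR}{4\theta}|s|^4=\theta\Big(\sum_ic_iP_qy_i^4+\frac\mu2|s|^4\Big).
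\]
By~\eqref{eq:Blower}, $\|e\|\le\theta B$. So $\dot V_c(x)=2(aw_j-B\omega+e)$ lies in $A$ by~\eqref{eq:star}. If $aw_j(u)\le0$, then $\dot V_c(x,u)\le-2(1-\theta)B\le-V_c(x)/4$.
\end{proof}

\subsection{Blocked Systems}

\begin{lemma}\label{lem:no}
Let the clause system be blocked, and put $\rho_0=e^{-36b}/2$. For every measurable input signal, the solution of~\eqref{eq:plant} from $y=z=0$, $s=\sigma(1)$ satisfies $|s(t)|^2\ge\rho_0$ for all $t\ge0$.
\end{lemma}
\begin{proof}
The clock has the form $s(t)=\sqrt{\rho(t)}\,\sigma(e^{\iota t})$, where
\begin{equation}\label{eq:rho}
\dot\rho=2\omega\left[KF(1-\rho)-1-\rho\right]\rho .
\end{equation}
The set $0\le\rho,y_i,z_i\le1$ is forward invariant. This follows from the signs of the derivatives on its faces, using $w_j\le1\le\omega$ and $\mu<1\le D$. So the solution exists for all time, and Lemma~\ref{lem:clock} gives $D\le3$ and $P_q\le R$.

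Suppose $\rho(t_0)\ge\frac12$. Since $\dot\rho\ge-4b\rho$, we have $\rho\ge\rho_0$ on $[t_0,t_0+9]$. It suffices to show that $\rho(t_0+9)\ge\frac12$.

\emph{Step 1: no $y_i$ is very small.} On this interval, $\dot y_i\ge\mu\rho_0-5bRy_i$. So $y_i\ge\mu\rho_0/(10bR)$ from time $t_0+1$ on. Thus $-\ln y_i=O(\ln L)$ there, with a constant independent of $L_0$ and of the clause system.

\emph{Step 2: each question has a large item.} Fix $q$, and let $I=[t_0+1,t_0+1+2\pi]$. By~\eqref{eq:conflict} and $y_i^2\le y_i$,
\[
\frac{d}{dt}\sum_j\alpha_j\ln y_{(q,j)}\ \ge\ \kappa P_q-bR\sum_j\alpha_jy_{(q,j)}-3b .
\]
By Lemma~\ref{lem:clock}, $\int_IP_q\ge\frac2M\cdot\frac{R\rho_0^2}{16}=\rho_0^2L/8$. Integrating and using Step 1,
\[
bR\sum_j\alpha_j\int_Iy_{(q,j)}\ \ge\ \frac{\kappa\rho_0^2L}8-6\pi b-O(\ln L)\ \ge\ \frac{\kappa\rho_0^2L}{16}
\]
for large $L_0$. So some item $i$ of question $q$ has $\int_Iy_i\ge\kappa\rho_0^2/(16bM)$.

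\emph{Step 3: a whole clause is recorded.} We have $\dot z_i\ge y_i-3bz_i$. Hence each item found in Step 2 satisfies $z_i\ge\nu/M$ throughout $[t_0+8,t_0+9]$, where $\nu=e^{-24b}\kappa\rho_0^2/(16b)<1$. These items form a full set, so they contain a clause. On this interval, therefore,
\[
KF\ge\frac KE\Big(\frac\nu M\Big)^{2d}\ge\nu^{2d}M .
\]

\emph{Step 4: the clock recovers.} On $[t_0+8,t_0+9]$, whenever $\rho\le\frac12$, equation~\eqref{eq:rho} gives
\[
\frac{d}{dt}\ln\rho\ge\nu^{2d}M-3>36b
\]
for large $L_0$. Since $\rho(t_0+8)\ge\rho_0$, it follows that $\rho(t_0+9)\ge\frac12$.
\end{proof}

\subsection{Counterexample Selection}

An exact verifier solves a hard problem, and a learner might exploit that power. The next lemma rules this out.

\begin{lemma}\label{lem:refute}
There is a polynomial-time map from rational $c$ to rational states $x(c)$ such that $x(c)$ is a counterexample to $V_c$ whenever the clause system is blocked. The length of $x(c)$ is bounded by a polynomial in the size of the clause system alone.
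\end{lemma}
\begin{proof}
Use the first of the following cases that applies. Coordinates that are not mentioned are zero. In cases 2 to 4, Lemma~\ref{lem:clock} gives $D\le3$.

\emph{Case 1: some coefficient is not positive.} Take a corresponding unit vector.

\emph{Case 2: some $c_i\ge40Rc_0/\mu^2$.} Take $s=\sigma(1)$ and $y_i=\mu/(10R)$. Then $\dot y_i\ge\omega(\mu-5Ry_i)=\omega\mu/2$, so
\[
\tfrac12\dot V_c\ge\omega\left(\frac{c_i\mu^2}{20R}-2c_0\right)\ge0 .
\]

\emph{Case 3: some question $q$ has $\bar c:=\min_jc_{(q,j)}\ge c_0$.} Put $\xi=\kappa/(4b)$. Take $s=\sigma(\zeta_q)$, so that $P_q=R$. Choose rationals $y_{(q,j)}>0$ with
\[
(1-\kappa/4)\,\xi\alpha_j\bar c\ \le\ c_{(q,j)}\,y_{(q,j)}^2\ \le\ \xi\alpha_j\bar c .
\]
Since case 2 does not apply, $O(\log L)$ bits suffice for each. Note that $y_{(q,j)}^2\le\xi$. By~\eqref{eq:conflict}, the sum in~\eqref{eq:lie} is at least $\frac34\kappa R\,\xi\bar c$ on $U$. By~\eqref{eq:B}, $B\le(R\xi+3)\,\xi\bar c+2c_0$. Hence
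\[
\tfrac12\dot V_c\ge\bar c\left[\xi\left(\frac{\kappa R}2-3b\right)-2b\right]>0
\]
for large $L_0$.

\emph{Case 4: the set $X=\{i:c_i<c_0\}$ is full.} This is the only remaining possibility. Take $s=\sigma(1)/2$ and $z_i=1$ for $i\in X$. If the system is blocked, then $F\ge1/E$, and
\[
\tfrac12\dot V_c\ge\omega\,c_0\left(\frac{3K/E-5}{16}-3N\right)>0 . \qedhere
\]
\end{proof}

\subsection{Hardness}

\begin{theorem}\label{thm:hard}
Fix a star-shaped indecisive hint $A$. Consider polynomial plants whose degree is at most a constant depending on $A$, with diagonal quadratic templates and $\Delta/\delta$ polynomial in $r$. It is NP-hard to distinguish the following cases.
\begin{enumerate}
\item There is a target ball on which $\dot V_c(x)\in A$ and $\min_{u\in U}\dot V_c(x,u)\le-V_c(x)/4$ for all $x\ne0$.
\item There is an initial state from which no input signal makes the state converge to the origin.
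\end{enumerate}
Moreover, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time learner succeeds on all instances of the first kind, even with an exact verifier.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:yes} and~\ref{lem:no}, solvable clause systems give the first case and blocked systems give the second. Lemma~\ref{lem:clauses} gives NP-hardness.

Suppose a polynomial-time learner exists. Given a clause system, run it on~\eqref{eq:plant}. For each candidate $c$, compute $x(c)$ and test whether it is a counterexample. The test evaluates $V_c$ at $x(c)$ and $\dot V_c(x(c))$ at the vertices of $U$. If it is a counterexample, return it to the learner. If it is not, stop and answer ``solvable''. Answer ``blocked'' if the learner halts or exceeds its time bound. That bound is polynomial, because the states $x(c)$ have polynomial length.

On a blocked system the answer is always ``blocked'', by Lemma~\ref{lem:refute}. On a solvable system the run agrees, until it stops, with a run against a valid verifier. With probability at least $2/3$, that run contains a CLF, so the simulation answers ``solvable'' at or before that candidate. This puts an NP-hard problem in RP.
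\end{proof}

The first assertion is not limited to searching within the template. Consider any polynomial-time method that reports success only when it has a stabilizing controller, whatever form of controller or certificate it uses. Unless $\mathrm{NP}=\mathrm{RP}$, it must fail on some plants of the first kind.

\section{Demonstrators and Advisors}

We now combine the upper and lower bounds.

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Fix a vocabulary of connected hints.
\begin{enumerate}
\item If every hint is decisive, a black-box learner with an advisor finds a CLF with at most $2J$ queries. If the inputs $u_A$ are rational, a polynomial-time learner exists.
\item Otherwise, for infinitely many $r$, every black-box learner with an advisor needs $\frac23e^{r/(m+1)^2}$ queries on some instance with $\Delta/\delta=O(r^2)$. If an indecisive hint is star-shaped, then no polynomial-time learner exists unless $\mathrm{NP}=\mathrm{RP}$.
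\end{enumerate}
In particular, both lower bounds hold for learning from counterexamples alone.
\end{theorem}
\begin{proof}
The first part is Theorem~\ref{thm:upper}. For the second, let $A$ be the indecisive hint. On the instances of Theorems~\ref{thm:black} and~\ref{thm:hard}, the advisor may answer $A$ at every state, and the learner can simulate such an advisor. For the last sentence, take $A=G$.
\end{proof}

\begin{theorem}[Error Threshold]\label{thm:threshold}
Fix $U\subset\reals^m$ and $\eta\in[0,1]$, and let the demonstrator have error rate at most $\eta$.
\begin{enumerate}
\item If $\eta<1/(m+1)$, then $J$ verifier calls and $O(J\log(2J))$ demonstrations suffice, and a polynomial-time learner exists.
\item If $\eta\ge1/(m+1)$, then both lower bounds of Theorem~\ref{thm:dichotomy}(2) hold. The black-box bound holds however many demonstrations are requested.
\end{enumerate}
\end{theorem}
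\begin{proof}
The first part is Theorem~\ref{thm:upper}. For the second, apply Theorems~\ref{thm:black} and~\ref{thm:hard} to the hint $A^*$. Let the demonstrator ignore the state and return one of $v_0,\dots,v_m$ uniformly at random. The learner can simulate this demonstrator. It remains to check that at least $m$ of these inputs are correct at each $x\neq0$.

In Section~\ref{sec:black}, every $\dot V_c(x)$ with $c\in\B$ is a positive multiple of a function within $\theta$ of one path point $w$. The function $w+\theta$ lies in $A^*$, so it is negative at $m$ of the points $v_l$. Those points are correct. In Section~\ref{sec:poly}, Lemma~\ref{lem:yes} gives an index $j$ such that every input with $w_j(u)\le0$ is correct, and $w_j\in A^*$.
\end{proof}

The same plants apply to two other kinds of demonstrator discussed in~\cite{RS}.

\begin{theorem}\label{thm:other}
Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time learner exists under either of the following promises, even if the demonstrator is a constant function.
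\begin{enumerate}
\item There are two feedback laws, each correct at every $x\neq0$ for its own target ball, and at every state the demonstrator agrees with one of them.
\item A target ball exists, and the demonstrator globally exponentially stabilizes the plant.
\end{enumerate}
\end{theorem}
\begin{proof}
1) Take rational points $v\ne v'$ in $U$ and a rational affine function $\beta$ with $\beta(v)=0$ and $\beta(v')=1$. Let $w_1$ and $w_2$ be a common small positive multiple of $\beta-\frac14$ and $\frac34-\beta$. Then $w_1(v)<0$, $w_2(v')<0$, and $w_1+w_2$ is a positive constant. So Section~\ref{sec:poly} applies with $A=G$, $k=2$, $\omega=2$ and $\theta=\frac12$.

We reduce from not-all-equal 3-SAT, which is NP-complete~\cite{schaefer}. The questions are the variables and the items are the literals. Each constraint gives two clauses: its literals, and their negations. If the instance is satisfiable, both the set $T$ of true literals and the set $T'$ of false literals meet every clause. If it is unsatisfiable, the system is blocked. Indeed, a full set contains all the true literals of some assignment, and these contain one of the two clauses of a violated constraint.

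In the satisfiable case, define a feedback law from $T$. It returns $v$ if the item of $T$ in the leading question has $j=1$, and $v'$ otherwise. Define a second law from $T'$ in the same way. By Lemma~\ref{lem:yes}, they are correct for $\mathcal C_T$ and $\mathcal C_{T'}$ respectively. At every state one of them returns $v$. So the constant demonstrator $v$ keeps the promise, and the simulation in Theorem~\ref{thm:hard} applies.

2) Take $A=G$ and the clause systems of Lemma~\ref{lem:clauses}. Delete the rotation $\iota ls_l$ from~\eqref{eq:plant}. Equation~\eqref{eq:lie} is unchanged, so Lemmas~\ref{lem:yes} and~\ref{lem:refute} and the simulation remain valid.

The direction of $s$ is now constant along each trajectory, and so is the leading question $q^*$. Let $T$ be the set of all items outside $q^*$. It meets every clause, because each clause involves two questions. For $c\in\mathcal C_T$, Lemma~\ref{lem:yes} gives $\dot V_c\le-V_c/4$ along the trajectory, for every input. Since $\lambda|x|^2\le V_c\le2|x|^2$, every demonstrator stabilizes the plant globally and exponentially.
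\end{proof}

\section{Related Work}

\paragraph{Learning Lyapunov Functions from Counterexamples:} The framework and the cutting-plane argument in Theorem~\ref{thm:upper} are due to Ravanbakhsh and Sankaranarayanan~\cite{RS}. Later termination results cover hybrid systems~\cite{chen} and black-box systems~\cite{hsieh}. In those works the closed loop is given, so the set of solutions is already convex. Our results concern the choice of input, which is the source of nonconvexity for CLFs.

\paragraph{Learning from Demonstration:} Khansari-Zadeh and Billard~\cite{khansari} fit a CLF to possibly imperfect demonstrations, without a verifier. Koochakzadeh and Makin~\cite{makin} bound the number of expert episodes needed for a statistical guarantee on an unknown plant. Our noise model follows the bounded noise model of classification~\cite{massart}, in which half-spaces can be learned efficiently, to error near the noise rate, for every rate below $\frac12$~\cite{DGT}. Here the result must hold at every state, and the threshold depends on the number of inputs.

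\paragraph{Reinforcement Learning with Linear Features:} The closest analogues of our lower bounds concern Markov decision processes whose optimal value function is linear in known features. Weisz et al.~\cite{weisz} prove exponential query bounds, and Kane et al.~\cite{kane} prove hardness unless $\mathrm{NP}=\mathrm{RP}$. Amortila et al.~\cite{amortila} show that a few queries to an expert with a linear value function restore sample efficiency. These results rest on the Bellman equation with finitely many actions. They do not give an error threshold or classify advice, and they do not concern polynomial control affine plants.

\paragraph{Complexity in Control:} Many stability and design problems are known to be NP-hard~\cite{blondel,ahmadi}. Theorem~\ref{thm:hard} adds a gap between a robust quadratic CLF and unstabilizability. It also persists when verification is free and advice is available at every state. Lemma~\ref{lem:clauses} is the standard list-decoding use of Label Cover; see~\cite{barto} for such list versions of the PCP theorem.

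\paragraph{Centerpoints:} Using a deep point to stay in the convex hull of the honest answers is a known idea. It underlies Byzantine vector consensus~\cite{mendes,vaidya}, where a similar dependence on dimension occurs. That argument concerns one collection of points. A CLF learner can also query other states, read the model and consult the verifier. Our lower bounds show that none of this raises the threshold.

\section{Discussion and Future Work}

\paragraph{Structured Plants and Errors:} The lower bounds are worst-case statements in growing state dimension. Particular plants, or errors with a known distribution, may tolerate higher rates. The upper bound needs each call to have a fresh chance of being correct. It does not cover a deterministic demonstrator that is always wrong at certain states.

\paragraph{Many Inputs:} The numbers of calls in Theorem~\ref{thm:upper} are polynomial in $m$, but we prove polynomial running time only for fixed $m$. Approximate centerpoints~\cite{clarkson,cherapanamjeri} can be computed in time polynomial in $m$ and tolerate a smaller error rate. We do not know whether the full threshold can be reached in such time.

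\paragraph{Other Hints:} Connectedness cannot simply be dropped from Theorem~\ref{thm:dichotomy}. Suppose the only hint is a union of two disjoint decisive hints. For $n\ge2$, continuity keeps $\dot V_c(x)$ in one of them, and the learner can try both. We do not know whether Theorem~\ref{thm:hard} extends from star-shaped hints to all connected ones.

\paragraph{Other Verifiers:} The upper bound assumes that counterexamples are states. It does not cover the matrix counterexamples produced by the semidefinite relaxation in~\cite{RS}.

\section{Conclusion}

For control affine plants with $m$ inputs, a linear template containing a ball of solutions and an exact verifier, the worst-case error threshold for a demonstrator is $1/(m+1)$. Below it, errors leave the bound on verifier calls unchanged. At it, a demonstrator can be valid and carry no information. Among connected open hints, those that permit learning with polynomially many queries are exactly those that determine a correct demonstration.

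\end{document}
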